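# Sharp minimax rates for heterogeneous transfer learning with a linear feature map

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous transfer learning (HTL), some covariates of a high-dimensional regression are recorded in the source domain only and are imputed in the target through a feature map. For the linear-map model of Chang, Russo and Paul, we determine the minimax rates of estimation and prediction up to constants and attain them in polynomial time. Under their restricted eigenvalue condition, with a column-sparse map, the target term improves from $\sqrt{\log p/n_t}$ to $\log p/n_t$. A source sample of size $n_s\gtrsim p$ suffices even for dense maps, and prediction needs no restricted eigenvalue condition. We also find the exact cost of imputation. If the map has $s$ nonzero entries, at most $m$ per column, this cost is governed by $\sqrt{ms}$. For $m=O(1)$ and $s\asymp p$ it is $\sqrt{p\log p}/n_s$, whereas every method that imputes the features separately pays $p/n_s$. The lower bounds show that two terms absent from the earlier guarantees are unavoidable.

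## 1 Introduction

Transfer learning uses a large source sample to fit a model that the target sample is too small to support. When both domains record the same covariates, the usual approach fits the source model and then estimates a sparse contrast from the target data (Bastani, 2021; Li et al., 2022; Tian and Feng, 2023). A small study, however, often records fewer variables than the database from which it borrows.

Chang, Russo and Paul (2024), henceforth CRP, analyze this feature mismatch. Their source has $n_s$ observations of $p=p_1+p_2$ covariates, and their target has $n_t$ observations of the first $p_1$. The target coefficient $\beta$ may be dense, but lies within $\ell_1$ distance $h$ of the source coefficient. They estimate the feature map by one lasso per missing feature, impute, and correct by another lasso. Under a restricted eigenvalue (RE) condition, their main result (Theorem 3.1 and Corollary 3.1 there) states that

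$$
\|\hat\beta-\beta\|^2\lesssim \frac{p}{n_s}+h^2\wedge h\lambda,\qquad \lambda=\tau\sqrt{\frac{\log p}{n_t}}, \tag{1}
$$

where $\tau$ is the target noise level. Their prediction bound adds $\eta^2$, where $\eta$ measures the effect of a shift in the map. They require $n_s\gtrsim p+s\log p$ for a map with $s$ nonzero entries.

We find the exact rates on this model. Let $m$ bound the column sparsity of the map, let $b$ bound the norm of the coefficients of the missing features, and put $\bar m=1+s/p_2$. In the high-dimensional regime of Theorem 3.3, the minimax rates are

$$
\begin{aligned}
\text{estimation:}\quad&\frac{p}{n_s}+\min\{h^2,h\lambda,\bar m\lambda^2\}+(h\wedge\eta)^2,\\
\text{prediction:}\quad&\frac{p_1}{n_s}+\frac{b^2\Psi}{n_s}+\min\{h^2,h\lambda,\bar m\lambda^2\}+\eta^2,
\end{aligned}
$$

where $\Psi=p_1\wedge(\sqrt{ms\ell}+m\ell)$ and $\ell\asymp\log(e+p_1/\sqrt{ms})$. Both are attained once $n_s\gtrsim p$. Without the RE condition, the prediction rate is given by the same formula with $\bar m\lambda^2$ deleted.

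For bounded $h,\tau,m$ and no shift, the target term is thus of order $\log p/n_t$, the square of the rate in (1). The terms $(h\wedge\eta)^2$ and $b^2\Psi/n_s$ have no counterpart in CRP. Our lower bounds show that their statement fails when either term dominates (Remark 2).

The main new ingredient is an optimal estimator of the feature map. An entry of the map at the noise level is invisible in its own regression. Many such entries in one row nevertheless add up to a large prediction bias. We detect those rows by pooling evidence across the missing features. We also prove that no feature-by-feature method can reach the resulting rate.

Three recent papers treat other forms of mismatch. Kwon and Ham (2026) transfer a black-box predictor by regressing its output on the target features. Zheng et al. (2026) let the sources, rather than the target, lack covariates. Zhao and Wang (2026) develop doubly robust estimation with covariates missing in the target. These papers do not concern the minimax problem above.

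Several of our tools come from earlier work. The contrast step is a Dantzig selector (Candès and Tao, 2007) with split-sample instruments (Angrist and Krueger, 1995). Schur et al. (2026) use such cross-fold moments for sparse effects with unpaired data. The feature-map problem is closest to sparse linear functional estimation. Collier et al. (2017) found the square-root elbow for a single sparse vector, and Collier and Dalalyan (2019) studied matrices with few nonzero columns. Square-root-logarithmic detection boundaries appear in Liu et al. (2021). Combining entry and row selection recalls Jalali et al. (2010), and cross-products replace squares as in Chen and Qin (2010). We are not aware of an earlier derivation of the rate $\Psi$.

## 2 Heterogeneous transfer learning method

The source and target units follow

$$
\begin{aligned}
Y_s&=x_s'\omega_1+z_s'\omega_2+\epsilon_s,& z_s&=P'x_s+\xi_s,\\
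Y_t&=x_t'\beta_1+z_t'\beta_2+\epsilon_t,& z_t&=P_t'x_t+\xi_t,
\end{aligned}
$$

with $x\in\mathbb R^{p_1}$ and $z\in\mathbb R^{p_2}$. We observe $n_s$ independent copies of $(x_s,z_s,Y_s)$ and, independently, $n_t$ independent copies of $(x_t,Y_t)$. For $v\in\mathbb R^p$, we write $v_1$ and $v_2$ for its matched and mismatched blocks. Set

$$
\delta=\beta-\omega,\qquad \Delta=P-P_t,\qquad A=[I_{p_1},P],\qquad \Sigma=\operatorname{Var}(x_t).
$$

The observed target model is

$$
Y_t=x_t'\theta+\varepsilon,\qquad \theta=A\beta-\Delta\beta_2,\qquad \varepsilon=\epsilon_t+\xi_t'\beta_2 .
$$

Fix $L\ge4$. Constants $c,C,C_0,C_1,C_2$, and those implicit in $\lesssim$ and $\asymp$, depend on $L$ only. Further notation is in Appendix A.

**Assumption 2.1.** In each domain, $x,\xi,\epsilon$ are independent and centered, and the covariances of $x$ and $\xi$ are at least $L^{-2}I$. The variables $x_s,x_t,\xi_s,\epsilon_s$ are $L$-sub-Gaussian, and $\varepsilon$ is $L\tau$-sub-Gaussian.

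### 2.1 Feature maps

**Assumption 2.2.** The matrix $P$ has at most $s$ nonzero entries, with at most $m$ in any column. Moreover,

$$
\|P\|\le L,\qquad \|\delta\|_1\le h,\qquad \|\beta_2\|\le b,\qquad \|\Delta\|\,\|\beta_2\|\le\eta .
$$

Here $1\le m\le p_1$ and $m\le s\le mp_2$, so dense maps are included. The next assumption is the RE condition of CRP.

**Assumption 2.3.** With $S$ the support of $\delta$, we have $\|Av\|\ge\|v\|/L$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

Let $\Pi$ be the class of models satisfying Assumptions 2.1 and 2.2. Let $\Pi_{\rm RE}$ be the subclass that also satisfies Assumption 2.3. Write $\nu=\sqrt{\log p/n_t}$ and $\lambda=\tau\nu$. Throughout, we assume

$$
1\le b\le\tau,\quad \eta\le\tau,\quad 8\le p\le p_1^L,\quad \log p\le Ln_t,\quad n_s\ge C_0p\vee n_t,\quad h\nu\le L\tau, \tag{2}
$$

with $C_0$ sufficiently large. In CRP's notation, $m=m_{\mathbf P}$, $s=s_{\mathbf P}$, and $\tau\asymp1\vee\{\tau_\epsilon+\|\beta_2\|(\|\Delta\|+\tau_\xi)\}$.

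For a confidence parameter $\alpha\in[1/p,1/8]$, define

$$
\ell=\log\Big\{\frac1\alpha\Big(1\vee\frac{p_1}{\sqrt{ms}}\Big)\Big\},\qquad \psi=\sqrt{ms\ell}+m\ell,\qquad \Psi=p_1\wedge\psi . \tag{3}
$$

### 2.2 Two-stage HTL estimation

Divide the source sample into six folds of size $\lfloor n_s/6\rfloor$. Fold $k$ has design $D_k=[X_k,Z_k]$ and response $y_k$. Define the least squares estimates

$$
\hat P^{(k)}=X_k^+Z_k,\qquad \hat A_k=[I,\hat P^{(k)}],\qquad \hat\omega=D_2^+y_2,
$$

and put $\sigma=C_1/\sqrt{n_s}$.

**Step I. Estimation.** For a candidate contrast $d\in\mathbb R^p$, let

$$
F(d)=n_t^{-1}\hat A_1'X_t'\{y_t-X_t\hat A_2(\hat\omega+d)\}.
$$

Set $\hat\beta=\hat\omega+\hat\delta$, where

$$
\hat\delta\in\arg\min\Big\{\|d\|_1:\ \|\hat\omega_2+d_2\|\le(L+2)b,\ \ \min_{e\in\mathcal E}\|F(d)-e\|_\infty\le C_2\lambda\Big\}. \tag{4}
$$

Take $\hat\delta=0$ if (4) is infeasible. The set $\mathcal E$ allows for the shift and is one of

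$$
\mathcal E_1=\{e:\|e\|\le2L^3\eta\},\qquad \mathcal E_2=\{e:e_1=0,\ \|e_2\|\le L\eta^2/b\}.
$$

**Step II. Imputation.** Given a direction $u\in\mathbb R^{p_2}$, we build an estimate $\tilde P$ from folds 3–6. Set $\tilde P=0$ if $u=0$, or if one of $X_3,\dots,X_6$ has smallest singular value below $L/\sigma$. Otherwise, set $\tilde P=\hat P^{(6)}$ if $\psi\ge p_1$. In the remaining case, let $w_j=(|u_j|/\|u\|)\wedge\ell^{-1/2}$ and proceed as follows.

1. Screen the entries: $M_{ij}=\mathbb I\{|\hat P^{(3)}_{ij}|>2\sigma\sqrt\ell\}$.
2. Flag row $i$ if
$$
T_i:=\sum_j w_j(1-M_{ij})\hat P^{(4)}_{ij}\hat P^{(5)}_{ij}>8\sigma^2\sqrt\ell .
$$
3. Set $\tilde P_{ij}=\hat P^{(6)}_{ij}$ if $M_{ij}=1$ or row $i$ is flagged, and $\tilde P_{ij}=0$ otherwise.

We run Step II with $u=\hat\beta_2$ and predict by $x'\hat\theta$, where $\hat\theta=\hat\beta_1+\tilde P\hat\beta_2$. The whole procedure consists of least squares fits, one second-order cone program and thresholding. It uses neither $h$ nor $|S|$.

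## 3 Theoretical properties of the HTL estimator

The excess prediction risk at a new target point is $\|\Sigma^{1/2}(\hat\theta-\theta)\|^2\asymp\|\hat\theta-\theta\|^2$. The average of this loss over $n$ test points, which CRP use, has the same order with probability at least $1-2e^{-cn}$. We therefore state prediction bounds for $\|\hat\theta-\theta\|^2$. Write

$$
\zeta(k)=\min\{h^2,\ h\lambda,\ k\lambda^2\},\qquad \zeta(\infty)=h^2\wedge h\lambda,\qquad \bar m=1+s/p_2 .
$$

### 3.1 Estimation under a linear feature map

**Theorem 3.1 (Error rates).** Assume (2). Each of the following holds with probability at least $1-\alpha$.

1. For every model in $\Pi_{\rm RE}$, the procedure with $\mathcal E=\mathcal E_1$ satisfies
$$
\|\hat\beta-\beta\|^2\lesssim\frac p{n_s}+\zeta(\bar m)+(h\wedge\eta)^2, \tag{5}
$$
$$
\|\hat\theta-\theta\|^2\lesssim\frac{p_1+b^2\Psi}{n_s}+\zeta(\bar m)+\eta^2. \tag{6}
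$$
Both bounds also hold with $|S|$ in place of $\bar m$.
2. For every model in $\Pi$, the procedure with $\mathcal E=\mathcal E_2$ satisfies
$$
\|\hat\theta-\theta\|^2\lesssim\frac{p_1+b^2\Psi}{n_s}+\zeta(\infty)+\eta^2. \tag{7}
$$

Taking $\alpha=1/p$ in the regime emphasized by CRP gives the following.

**Corollary 3.1.** Suppose also that $p_1\asymp p_2$ and $m=O(1)$. On $\Pi_{\rm RE}$, with probability at least $1-1/p$,

$$
\|\hat\beta-\beta\|^2\lesssim\frac p{n_s}+h^2\wedge\Big(\frac{\tau^2\log p}{n_t}+\eta^2\Big),
$$
$$
\|\hat\theta-\theta\|^2\lesssim\frac{p+b^2\sqrt{p\log p}}{n_s}+h^2\wedge\frac{\tau^2\log p}{n_t}+\eta^2 .
$$

**Remark 1. Comparison with earlier bounds.** Without a shift, (5) is never larger than (1). Its target term is smaller by the factor $\bar m\lambda/h$ whenever that factor is below one. No sparsity assumption on $\delta$ has been added, since the RE condition itself forces $|S|\lesssim\bar m$ (Lemma B.4). We have removed CRP's requirement $n_s\gtrsim s\log p_1$, which is of order $p^2\log p$ for dense maps. Their condition $m^2h\nu\lesssim\tau$ has become $h\nu\lesssim\tau$.

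### 3.2 Estimation of the feature map

The term $b^2\Psi/n_s$ comes from the following bound, which concerns the source data only.

**Theorem 3.2.** Assume (2). For every model in $\Pi$ and every fixed $u$, Step II satisfies

$$
\|(\tilde P-P)u\|^2\le C\|u\|^2\,\Psi/n_s
$$

with probability at least $1-\alpha/2$. The same bound holds in expectation.

The proof also covers items 1–3 of Step II run with $\ell=2\log p$. That version needs no knowledge of $(m,s)$ and has $\sqrt{ms\log p}+m\log p$ in place of $\Psi$.

Call an estimator of $P$ *column-wise* if its $j$th column depends on the data only through the source design for $x$ and the $j$th missing feature. Least squares and the lasso used by CRP are column-wise.

**Proposition 3.1.** Assume (2). Let $q=s\wedge p_2$, and let $u$ have its first $q$ entries equal to $q^{-1/2}$ and the others zero. Every column-wise estimator $\check P$, even one designed for this $u$, satisfies

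$$
\sup_{\Pi_{\rm RE}}\mathbb E\|(\check P-P)u\|^2\ge\frac{p_1\wedge q}{36\,n_s}.
$$

When $p_1\asymp p_2\asymp s$ and $m=O(1)$, Step II therefore improves on every column-wise method by a factor of order $\sqrt{p/\log p}$.

### 3.3 Minimax optimality

**Theorem 3.3 (Lower bounds).** Let $L$ exceed an absolute constant. Assume (2), $p_1\ge C$ and $n_t\le p_1^{1-1/L}$. Denote the right sides of (5), (6) and (7) at $\alpha=1/8$ by $R_5$, $R_6$ and $R_7$. Then

$$
\inf_{\check\theta}\sup_{\Pi}\mathbb P\big(\|\check\theta-\theta\|^2\ge cR_7\big)\ge\tfrac14 .
$$

If also $p_2\le p_1$, then

$$
\inf_{\check\beta}\sup_{\Pi_{\rm RE}}\mathbb P\big(\|\check\beta-\beta\|^2\ge cR_5\big)\ge\tfrac14,\qquad
\inf_{\check\theta}\sup_{\Pi_{\rm RE}}\mathbb P\big(\|\check\theta-\theta\|^2\ge cR_6\big)\ge\tfrac14 .
$$

The infima are over all estimators based on both samples.

**Remark 2. Two corrections to CRP's Theorem 3.1.** Construction C in Appendix C, with $b=h=\eta=\tau=1$, meets their hypotheses. It gives two values of $\beta$ at distance $2$ with the same law of the data, although (1) can tend to zero. The shift gives the target score a nonzero mean, which their proof treats as a centered fluctuation.

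Construction D, with $m=1$, $s=p_1=p_2$ and $n_s\gtrsim p\log p$, also meets their hypotheses. Its prediction error exceeds their bound $p/n_s$ once $b^2\gg\sqrt{p/\log p}$. The omitted quantity is the error of the estimated map applied to $\beta_2$.

**Remark 3. The role of the RE condition.** CRP's lower bound is taken over a class without the RE condition, so it does not conflict with (5). On that larger class, $\beta$ cannot be estimated consistently. Indeed, if $P=P_t=0$, $\omega=0$ and the errors are Gaussian, the data do not reveal the sign of $\beta_2$.

**Remark 4. The value of the missing features.** A method that discards $z_s$ has a source term of order at least $b^2p_1/n_s$ (CRP, Theorem 3.4). Observing $z_s$ reduces this to $(p_1+b^2\Psi)/n_s$. The gain is of order $b^2\wedge(p_1/\Psi)$, so it saturates as the missing features become more influential.

## 4 Discussion

The rates above separate four costs: fitting the source regression, learning the map, learning the contrast, and the shift of the map. Sparsity of the map lowers the second cost. It also limits how many coefficients can change under the RE condition.

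The results have limits. We treat one source and linear maps, and we do not track the dependence on the RE constant. As in CRP, tuning uses bounds on the noise, on $\|\beta_2\|$ and on the shift. Nonparametric maps, multiple sources and adaptation to an unknown shift are not addressed.

## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econ. Statist.* 13.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science* 67.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Chang, J. H., Russo, M. and Paul, S. (2024). Heterogeneous transfer learning for high-dimensional regression with feature mismatch. arXiv:2412.18081. Numbering refers to the version containing minimax lower bounds.

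Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Collier, O. and Dalalyan, A. S. (2019). Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. *Electron. J. Statist.* 13.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Jalali, A., Ravikumar, P., Sanghavi, S. and Ruan, C. (2010). A dirty model for multi-task learning. *NeurIPS* 23.

Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.

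Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

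Zhao, H. and Wang, T. (2026). Augmented transfer regression learning for completely missing covariates. arXiv:2605.04469.

Zheng, Z., Huang, R. and Zhao, J. (2026). Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.

# Appendix

## A Notations and definitions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $X^+$ the pseudoinverse, $\circ$ the entrywise product, and $\mathbf e_i$ a coordinate vector. A random vector $g$ is $a$-sub-Gaussian if $\mathbb Ee^{v'g}\le e^{a^2\|v\|^2/2}$ for all $v$. A random matrix is $a$-sub-Gaussian if the vector of its entries is. We use the following standard facts, whose constants are absolute.

**(F1)** An $n\times k$ matrix with independent isotropic $a$-sub-Gaussian rows has all singular values within $Ca^2(\sqrt k+t)$ of $\sqrt n$, with probability at least $1-2e^{-t^2}$. A standard Gaussian matrix with $k\le n$ has norm at most $3\sqrt n$ with probability at least $1-2e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1 and Corollary 7.3.3).

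**(F2)** If $g$ is $a$-sub-Gaussian and $H$ is a fixed matrix, then $\mathbb E\|Hg\|^2\le a^2\|H\|_F^2$. With probability at least $1-e^{-x}$, also $\|Hg\|^2\le a^2(2\|H\|_F^2+3\|H\|^2x)$ (Hsu et al., 2012).

**(F3)** Consider the product of an $a$-sub-Gaussian and an $\tilde a$-sub-Gaussian variable. The average of $n$ independent copies is within $Ca\tilde a(\sqrt{x/n}+x/n)$ of its mean with probability at least $1-2e^{-x}$. The norm of a bilinear form on $\mathbb R^k\times\mathbb R^l$ is at most twice its maximum over a fixed set of at most $9^{k+l}$ pairs of unit vectors (Vershynin, 2018, Sections 2.7, 2.8 and 4.4).

**(F4)** (Fano's inequality.) Suppose $N\ge16$ and $\mathrm{KL}(Q_i\|Q_0)\le\frac14\log N$ for $i=1,\dots,N$ and some law $Q_0$. Any guess of a uniformly drawn index $i$ from one draw of $Q_i$ is wrong with probability at least $1/2$. If the associated parameters are $2\rho$-separated, any estimator therefore errs by at least $\rho$ with probability at least $1/2$ under some $Q_i$.

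**(F5)** A ball of radius $\rho$ in $\mathbb R^k$ contains $2^k$ points that are $\rho/2$-separated. For $k\le n/4$, there are at least $\exp\{ck\log(n/k)\}$ vectors in $\{0,1\}^n$ with $k$ ones and pairwise Hamming distance at least $k/2$ (Massart, 2007, Lemma 4.10).

**(F6)** (Kashin's theorem; see Ball, 1997, Lecture 4.) For every $n$, some $n\times n$ orthogonal matrix $U$ satisfies $\|x\|_1+\|Ux\|_1\ge c\sqrt n\|x\|$ for all $x$.

**(F7)** If $H$ is the size of the intersection of two independent uniform $k$-subsets of an $n$-set, then $\log\mathbb Ee^{tH}\le k^2(e^t-1)/n$. This follows from the binomial comparison in Hoeffding (1963, Theorem 4).

## B Preliminary results

### B.1 Estimation on the source model

Let $\Xi_k$ and $\epsilon^{(k)}$ collect the errors of fold $k$, and put $E^{(k)}=\hat P^{(k)}-P$. Call $X_k$ or $D_k$ *regular* if its smallest singular value is at least $L/\sigma$.

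**Lemma B.1.** For suitable $C_1$ and $C_0$, all $X_k$ and $D_k$ are regular with probability at least $1-Ce^{-cn_s}$. Given a regular $X_k$, the matrix $E^{(k)}$ is $\sigma$-sub-Gaussian. There is an event $\Omega$ of probability at least $1-1/(8p)$ on which all designs are regular and

$$
\|E^{(1)}\|\vee\|E^{(2)}\|\le1,\qquad \|\hat\omega-\omega\|^2\le\frac{Cp}{n_s}\le1,\qquad \|A(\hat\omega-\omega)\|^2\le\frac{Cp_1}{n_s}.
$$

*Proof.* We have $x_s'v_1+z_s'v_2=x_s'Av+\xi_s'v_2$, and

$$
\|v\|\le\|Av\|+(1+L)\|v_2\|. \tag{8}
$$

So the rows of $D_k$ are $C$-sub-Gaussian with covariance at least $cI$. After whitening, (F1) gives the regularity of $D_k$, and hence of $X_k$.

For regular $X_k$ we have $E^{(k)}=X_k^+\Xi_k$. For any matrix $H$,

$$
\langle H,E^{(k)}\rangle=\langle (X_k^+)'H,\Xi_k\rangle,\qquad \|(X_k^+)'H\|_F\le(\sigma/L)\|H\|_F .
$$

The rows of $\Xi_k$ are independent and $L$-sub-Gaussian, which proves the second claim. The net bound in (F3) then gives $\|E^{(k)}\|\le C\sigma\sqrt p\le1$ with the required probability.

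Finally, $\hat\omega-\omega=D_2^+\epsilon^{(2)}$ is $\sigma$-sub-Gaussian given a regular $D_2$. Apply (F2) with $H=I$ and $H=A$, taking $x=\log(Cp)\lesssim p_1$. ∎

### B.2 Restricted strong convexity

Let $\hat\Sigma=X_t'X_t/n_t$ and $\Gamma=\hat A_1'\hat\Sigma\hat A_2-A'\Sigma A$. The passage from sparse to general vectors in the next proof is in the manner of Loh and Wainwright (2012).

**Lemma B.2.** With probability at least $1-1/(4p)$, the event $\Omega$ holds and

$$
|v'\Gamma v|\le C(\nu\|v\|\,\|v\|_1+\nu^2\|v\|_1^2)\quad\text{for all }v\in\mathbb R^p .
$$

*Proof.* Write

$$
\Gamma=\hat A_1'(\hat\Sigma-\Sigma)\hat A_2+\hat A_1'\Sigma(\hat A_2-A)+(\hat A_1-A)'\Sigma A,
$$

and evaluate each term at a fixed pair of unit vectors. For the first term, condition on the source data and use (F3). The second term is $C\sigma$-sub-Gaussian given fold 1 and $X_2$, when $\|E^{(1)}\|\le1$ and $X_2$ is regular. The third is $C\sigma$-sub-Gaussian given a regular $X_1$.

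Since $\sigma\lesssim n_t^{-1/2}$, the probability that $\Omega$ holds and the form exceeds $C(\sqrt{x/n_t}+x/n_t)$ in absolute value is at most $6e^{-x}$. Take $x=Ck\log p$, and a union bound over $k\le p$, pairs of supports of size $k$, and nets. This bounds the form by $C(\nu\sqrt k+\nu^2k)$ on all pairs of $k$-sparse unit vectors, for all $k$.

For $v\ne0$, take $k=\lceil\|v\|_1^2/\|v\|^2\rceil$. Cut $v$ into blocks of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt k\le2\|v\|$. Bilinearity and $k\le2\|v\|_1^2/\|v\|^2$ finish the proof. ∎

The next lemma compares (4) with a deterministic reference vector.

**Lemma B.3.** Fix $\beta^\circ\in\mathbb R^p$, and put $\delta^\circ=\beta^\circ-\omega$ and $r=\theta-A\beta^\circ$. Suppose that

$$
\|\beta_2^\circ\|\le(L+1)b,\quad \|r\|\le L^2\tau,\quad \nu\|\delta^\circ\|_1\le2L^2\tau,\quad \min_{e\in\mathcal E}\|A'\Sigma r-e\|_\infty\le\lambda .
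$$

For large $C_2$, with probability at least $1-1/(2p)$, the event $\Omega$ holds, $\delta^\circ$ is feasible in (4), and $v=\hat\delta-\delta^\circ$ satisfies

$$
\|v\|_1\le2\|\delta^\circ\|_1,\qquad \|v_2\|\le Cb,\qquad \|Av\|^2\le C\Big(\lambda\|v\|_1+\max_{e\in\mathcal E}e'v\Big). \tag{9}
$$

*Proof.* On $\Omega$ we have $\hat A_2=X_2^+D_2$. The residual $y_2-D_2\hat\omega$ is orthogonal to the columns of $X_2$, so $\hat A_2\hat\omega=X_2^+y_2$. Hence

$$
\hat A_2(\hat\omega+\delta^\circ)=A\beta^\circ+g,\qquad g=X_2^+(\Xi_2\beta_2^\circ+\epsilon^{(2)}).
$$

Given a regular $X_2$, the vector $g$ is $Cb\sigma$-sub-Gaussian and independent of fold 1. By (F2), $\|g\|\le C\tau$ except with probability $1/(8p)$. Now

$$
F(\delta^\circ)-A'\Sigma r=\frac{\hat A_1'X_t'\boldsymbol\varepsilon}{n_t}+\hat A_1'(\hat\Sigma-\Sigma)(r-g)-\hat A_1'\Sigma g+(\hat A_1-A)'\Sigma r ,
$$

where $\boldsymbol\varepsilon$ is the vector of target errors. Given the source data, (F3) applies to each coordinate of the first two terms with $a\tilde a\le C\tau$. Each coordinate of the last two terms is $C\tau\sigma$-sub-Gaussian under the conditioning used in Lemma B.2. A union bound shows that the sup norm is at most $C\lambda$, except with a further probability $1/(8p)$. Also $\|\hat\omega_2+\delta_2^\circ\|\le\|\beta_2^\circ\|+1\le(L+2)b$. Thus $\delta^\circ$ is feasible, and the first two bounds in (9) follow.

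Since $F(\delta^\circ)-F(\hat\delta)=(A'\Sigma A+\Gamma)v$, feasibility of both points gives

$$
L^{-2}\|Av\|^2\le2C_2\lambda\|v\|_1+2\max_{e\in\mathcal E}e'v+|v'\Gamma v| .
$$

By (8), $\|v\|\le\|Av\|+C\tau$. Lemma B.2 therefore yields

$$
|v'\Gamma v|\le\frac{\|Av\|^2}{2L^2}+C\lambda\|v\|_1+C\nu^2\|v\|_1^2 .
$$

The last term is at most $C\lambda\|v\|_1$, because $\nu\|v\|_1\le4L^2\tau$. ∎

**Lemma B.4.** On $\Pi_{\rm RE}$, $|S|\le L^2(1+L^2)\bar m$.

*Proof.* Assume $S\ne\emptyset$. Some column $j$ of $P$ has at most $s/p_2$ nonzero entries. The vector $f=(-P\mathbf e_j,\mathbf e_j)$ then satisfies $Af=0$ and $\|f\|_1\le\sqrt{\bar m}\|f\|$.

Choose $g$ supported on $S$ with $|g_i|=\|f\|_1/|S|$ and $g_if_i\ge0$ for $i\in S$. Then $v=f+g$ has $\|v_{S^c}\|_1\le\|f\|_1\le\|v_S\|_1$ and $\|v\|\ge\|f\|$. Assumption 2.3 gives

$$
\|f\|/L\le\|Av\|=\|Ag\|\le\sqrt{1+L^2}\,\sqrt{\bar m/|S|}\,\|f\| .\qquad∎
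$$

### B.3 Feature map estimation

*Proof of Theorem 3.2.* By scaling, take $\|u\|=1$. The event that one of $X_3,\dots,X_6$ is not regular has probability at most $Ce^{-cn_s}\le\alpha/6$, and it contributes at most $C/n_s$ to the expectation. Condition on regular designs. The matrices $E^{(3)},\dots,E^{(6)}$ are then independent and $\sigma$-sub-Gaussian.

If $\psi\ge p_1$, apply (F2) to $E^{(6)}u$, using $\log(6/\alpha)\lesssim p_1$. Suppose from now on that items 1–3 of Step II are used. The only properties of $\ell$ that we need are

$$
\ell\ge\log(1/\alpha),\qquad (p_1+\psi)e^{-\ell}\le2\alpha\psi . \tag{10}
$$

Put

$$
\gamma=\sigma^2\sqrt\ell,\qquad R_{ij}=(1-M_{ij})P_{ij},\qquad Q_i=\sum_jw_jR_{ij}^2 .
$$

If column $j$ of $P$ has $m_j$ nonzero entries, then

$$
\sum_jm_jw_j\le\sum_jm_j|u_j|\le\Big(\sum_jm_j^2\Big)^{1/2}\le\sqrt{ms}. \tag{11}
$$

**Control of the row statistic.** Given $M$,

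$$
T_i-Q_i=\sum_jw_jR_{ij}(E^{(4)}_{ij}+E^{(5)}_{ij})+V_i,\qquad V_i=\sum_jw_j(1-M_{ij})E^{(4)}_{ij}E^{(5)}_{ij}.
$$

The first sum is sub-Gaussian with squared parameter at most $2\sigma^2Q_i/\sqrt\ell$. With probability at least $1-2e^{-x}$, its absolute value is therefore at most $Q_i/2+2\gamma x/\ell$.

For $V_i$, integrate out $E^{(5)}$, linearize the resulting square with independent standard normals $g_j$, and integrate out $E^{(4)}$. For $|t|=\sqrt\ell/(2\sigma^2)$ this gives

$$
\mathbb Ee^{tV_i}\le\mathbb E\exp\Big(\tfrac12t^2\sigma^4\sum_jw_j^2g_j^2\Big)=\prod_j(1-\ell w_j^2/4)^{-1/2}\le e^{\ell/4},
$$

since $\ell w_j^2\le1$ and $\|w\|\le1$. For $x\ge\ell$, it follows that $|V_i|\le3\gamma x/\ell$ with probability at least $1-2e^{-x}$. Thus

$$
\mathbb P\big(|T_i-Q_i|>Q_i/2+5\gamma x/\ell\ \big|\ M\big)\le4e^{-x}\qquad(x\ge\ell).
$$

Taking $x=\ell$ gives

$$
\mathbb P(i\text{ flagged}\mid M)\le4e^{-\ell}\qquad\text{if }Q_i\le2\gamma. \tag{12}
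$$

If $Q_i>40\gamma$, take $x=\ell Q_i/(20\gamma)>2\ell$. Outside the exceptional event, $T_i\ge Q_i/4>8\gamma$. Hence

$$
Q_i\,\mathbb P(i\text{ not flagged}\mid M)\le80(\gamma/\ell)xe^{-x}\le80\gamma e^{-\ell}\qquad\text{if }Q_i>40\gamma. \tag{13}
$$

Let $K$ be the zero–one matrix marking the entries kept in item 3. Then

$$
(\tilde P-P)u=(K\circ E^{(6)})u-B,
$$

where $B_i=\sum_jR_{ij}u_j$ for an unflagged row and $B_i=0$ for a flagged row.

**Control of the bias.** Let $a_i=\sum_{j:P_{ij}u_j\ne0}u_j^2/w_j$. By Cauchy–Schwarz, $(\sum_jR_{ij}u_j)^2\le a_iQ_i$. Since $u_j^2/w_j\le|u_j|+\sqrt\ell u_j^2$, (11) gives $\gamma\sum_ia_i\le\sigma^2\psi$. Therefore

$$
\|B\|^2\le\sigma^2(40\psi+U_1),\qquad U_1=\sigma^{-2}\sum_ia_iQ_i\,\mathbb I\{Q_i>40\gamma,\ i\text{ not flagged}\}.
$$

By (13), $\mathbb EU_1\le80\psi e^{-\ell}$.

**Control of the variance.** Let $W=\sum_{i,j}K_{ij}u_j^2$. Each flagged row contributes one, so

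$$
W\le m+U_2+U_3+\frac1{2\gamma}\sum_iQ_i .
$$

Here $U_2=\sum_{i,j:P_{ij}=0}M_{ij}u_j^2$, and $U_3$ counts the flagged rows with $Q_i\le2\gamma$. The sub-Gaussian tail bound gives $\mathbb EU_2\le2p_1e^{-2\ell}$, and (12) gives $\mathbb EU_3\le4p_1e^{-\ell}$.

If $M_{ij}=0$, then $|P_{ij}|\le2\sigma\sqrt\ell+|E^{(3)}_{ij}|$. Consequently

$$
R_{ij}^2\le\mathbb I\{P_{ij}\ne0\}\Big(16\sigma^2\ell+4(E^{(3)}_{ij})^2\,\mathbb I\{|E^{(3)}_{ij}|>2\sigma\sqrt\ell\}\Big).
$$

The second term in parentheses has mean at most $C\sigma^2e^{-\ell}$. By (11),

$$
\frac1{2\gamma}\sum_iQ_i\le8\sqrt{ms\ell}+U_4,\qquad U_4\ge0,\qquad \mathbb EU_4\le C\psi e^{-\ell}.
$$

**Concluding bound.** Put $U=U_1+\dots+U_4$. We have shown that $\|B\|^2+\sigma^2W\le C\sigma^2(\psi+U)$, and (10) gives $\mathbb EU\le C\alpha\psi$. By Markov's inequality, $U\le C\psi$ with probability at least $1-\alpha/6$.

The matrix $K$ is independent of $E^{(6)}$. The linear map $E\mapsto(K\circ E)u$ has squared Frobenius norm $W$ and operator norm at most one. Apply (F2) with $x=\log(6/\alpha)\le2\psi$. This proves the bounds in probability and in expectation. ∎

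## C Proofs of main results

### C.1 Minimax optimality

In this subsection, $x_s,x_t,\xi_s,\xi_t,\epsilon_s$ are standard normal and $\epsilon_t\sim N(0,2\tau^2-\|\beta_2\|^2)$. Then $\varepsilon\sim N(0,2\tau^2)$ for every $\beta$. Two target samples with coefficients $\theta$ and $\tilde\theta$ thus have divergence $n_t\|\theta-\tilde\theta\|^2/(4\tau^2)$. Assumption 2.3 holds trivially when $\delta=0$.

*Proof of Theorem 3.3.* It suffices to prove the bound for each summand of the rates separately.

**Construction A: the source regression.** Take $P=P_t=0$ and $\delta=0$. Let $\omega$ range over the packing (F5) of the centered ball of radius $c\sqrt{p/n_s}\le1$. Each joint law has divergence at most $n_s\|\omega\|^2\le c^2p$ from the law with $\omega=0$. For small $c$, (F4) gives the estimation term $p/n_s$. Varying only $\omega_1=\theta$, in a ball of radius $c\sqrt{p_1/n_s}$, gives the prediction term $p_1/n_s$.

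**Construction B: the contrast.** Take $\omega=0$, $\Delta=0$ and $\delta_2=0$, so that $\theta=\beta_1=\delta_1$. For a small absolute constant $c_0\le1/2$, let

$$
k=1\vee\lfloor\min(h/\lambda,\ c_0\bar m)\rfloor .
$$

By (2), $k\le Ln_t\le Lp_1^{1-1/L}$. Hence (F5) supplies $\exp(ck\log p)$ binary vectors with $k$ ones. Let $\delta_1$ range over these vectors multiplied by $t=c'\min(h/k,\lambda)$.

For small $c'$, we have $\|\delta\|_1\le h$, and the divergence from the law with $\delta=0$ is at most $c'^2k\log p/4$. The squared separation is at least $kt^2/2\gtrsim\zeta(\bar m)$, and (F4) applies. On $\Pi$, the same argument with $P=0$ and $k=1\vee\lfloor h/\lambda\rfloor$ gives $\zeta(\infty)$.

For $\Pi_{\rm RE}$, it remains to choose one $P$ for which all these models satisfy Assumption 2.3. If $k=1$, take $P=0$. On the cone, $\|v\|\le4\|v_S\|_1\le4\|Av\|$.

If $k\ge2$, let $J=\lfloor s/p_2\rfloor$, so that $\bar m/2\le J\le m$. Form a $p_1\times p_1$ block-diagonal matrix from blocks $U$ as in (F6), with sizes between $J/4$ and $J$. Let $P$ consist of its first $p_2$ columns. It has at most $J$ nonzero entries per column and norm one. For a block of size $n$ and $y=v_1+Uv_2$,

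$$
c\sqrt n\|v_2\|\le\|v_2\|_1+\|Uv_2\|_1\le\|v\|_1+\sqrt n\|y\|,\qquad \|v\|\le\|y\|+2\|v_2\| .
$$

Pad $v_2$ with zeros and sum squares over the blocks. This gives $\|v\|\le C(\|Av\|+\|v\|_1/\sqrt J)$ for all $v\in\mathbb R^p$, with an absolute $C$. On the cone, $\|v\|_1\le4\sqrt k\|v\|\le4\sqrt{2c_0J}\|v\|$. For small $c_0$ we obtain $\|v\|\le2C\|Av\|$, which suffices when $L\ge2C$.

**Construction C: the shift.** Take $P=\mathbf e_2\mathbf e_1'$, $\omega_1=0$ and $\omega_2=\beta_2=b\mathbf e_1$.

For estimation, put $t=h\wedge\eta$ and consider the two models

$$
\delta_1=\pm t\mathbf e_1,\qquad \Delta=\pm(t/b)\mathbf e_1\mathbf e_1' .
$$

The first row of $P$ vanishes, so Assumption 2.3 holds as in the case $k=1$ above. Both models have $\theta=b\mathbf e_2$ and generate the same law of the data. Any estimator of $\beta$ errs by at least $t$ with probability at least $1/2$ under one of them.

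For prediction, take $\delta=0$ and $\Delta=v\mathbf e_1'/b$, so that $\theta=b\mathbf e_2-v$. Let $v$ range over the packing (F5) of the centered ball of radius $\eta/2$ in $\mathbb R^{p_1}$. The divergence from the law with $v=0$ is at most $n_t/16\le p_1/16$. Now (F4) gives the term $\eta^2$.

**Construction D: the feature map.** Choose positive integers $m_0\le m$ and $q\le\lfloor s/m\rfloor$ that maximize $\rho=m_0\sqrt q$ subject to $\rho\le p_1/32$. Increasing either integer by one at most doubles $\rho$. So either $(m_0,q)=(m,\lfloor s/m\rfloor)$ or $\rho>p_1/64$. With $\ell_0=\log(p_1/\rho)$, both cases give

$$
c\Psi\le\Psi_0:=m_0\max(\sqrt{q\ell_0},\ell_0)\le p_1 .
$$

Take $\delta=0$, $P_t=P$ and $\beta_1=0$. Let the first $q$ entries of $\beta_2$ equal $b/\sqrt q$ and the others zero. Then $\theta=P\beta_2$.

*Reduction to a sequence model.* Reveal $z_t$ as well, and stack the covariates of all $n=n_s+n_t$ units into $(X,Z)$. Given $(X,Z)$, the law of the responses does not depend on $P$. Let $\sigma_0=1/(3\sqrt n)$, and let $G,\tilde G$ be independent standard Gaussian matrices. Whenever $\|X\|\le3\sqrt n$, we can generate $Z$ with the correct conditional law as

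$$
X(P+\sigma_0G)+(I-\sigma_0^2XX')^{1/2}\tilde G .
$$

By (F1), this event has probability at least $3/4$. It therefore suffices to show that every randomized estimator based on $P+\sigma_0G$ has squared error at least $cb^2\sigma_0^2\Psi_0$ with probability at least $1/3$ under some prior.

*The prior.* Put

$$
k=q\wedge\lceil\sqrt{q\ell_0}\rceil,\qquad r=1+\Big\lfloor\frac q{2k}\Big\rfloor,\qquad N=\Big\lfloor\frac{p_1}\rho\Big\rfloor,\qquad a^2=\frac{1\vee(\ell_0/q)}{128}.
$$

These satisfy

$$
(r-1)k\le q/2<rk\le q,\qquad r\le\sqrt q,\qquad N\ge32,\qquad \log N\ge\ell_0/2,
$$

and $\Psi_0/128\le m_0ka^2\le\Psi_0$.

Form $m_0$ layers, each consisting of $r$ groups of $N$ rows, with all groups disjoint. This uses at most $p_1$ rows. Independently in each layer, assign to the $r$ groups uniformly random disjoint $k$-subsets of $\{1,\dots,q\}$. Independently in each group, choose one active row uniformly. Set $P_{ij}=a\sigma_0$ if row $i$ is active and $j$ lies in the subset of its group. Set all other entries to zero.

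Each column has at most $m_0$ nonzero entries, and there are at most $m_0q\le s$ in total. The product of the largest row and column sums gives $\|P\|^2\le m_0ka^2\sigma_0^2\le1$. So the prior is supported on $\Pi_{\rm RE}$. Within each group, $\theta$ vanishes except at the active row, where it equals $t=bka\sigma_0/\sqrt q$.

*Locating an active row.* Fix a group, and reveal the subsets and active rows of all other groups. Its own active row is still uniform on $N$ values. Its subset is uniform among the $k$-subsets of $q-(r-1)k\ge q/2$ available columns. The data outside the group carry no further information.

Let $Q_i$ be the conditional law of the group's data when row $i$ is active, and let $Q_0$ be the law of pure noise. With $H$ the size of the intersection of two independent copies of the subset,

$$
\mathrm{KL}(Q_i\|Q_0)\le\log\mathbb E_{Q_0}\Big(\frac{dQ_i}{dQ_0}\Big)^2=\log\mathbb Ee^{a^2H}.
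$$

If $q\le\ell_0$, this is at most $a^2q=\ell_0/128$. If $q>\ell_0$, then $k^2\le4q\ell_0$, and (F7) bounds it by $16a^2\ell_0=\ell_0/8$. In both cases it is at most $\frac14\log N$. By (F4), any guess of the active row is wrong with probability at least $1/2$.

Given an estimator $\check\theta$, guess the position of its largest coordinate in each group. The fraction of wrong guesses lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Each wrong guess costs at least $t^2/2$ in squared error. On this event,

$$
\|\check\theta-\theta\|^2\ge\frac{m_0rt^2}8\ge\frac{b^2\sigma_0^2\,m_0ka^2}{16}\gtrsim\frac{b^2\Psi}{n_s}.\qquad∎
$$

*Proof of Proposition 3.1.* Take $\beta=\omega=0$ and $P_t=P$. Let $R$ be the supremum in the statement, which we may assume finite. Write $X$ for the source design.

Under $P=0$, the columns of $\check P$ are independent given $X$. With $v_{ij}=\mathbb E\operatorname{Var}_0(\check P_{ij}\mid X)$, it follows that $R\ge q^{-1}\sum_i\sum_{j\le q}v_{ij}$. So some row $i$ has $\sum_{j\le q}v_{ij}\le qR/p_1$.

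Consider the alternative with $P_{ij}=t:=1/(2\sqrt{n_s})$ for this $i$ and all $j\le q$, and zeros elsewhere. It belongs to $\Pi_{\rm RE}$. Given $X$, the two laws of the $j$th missing feature have chi-square divergence $e^{t^2\|X\mathbf e_i\|^2}-1$. The mean of this divergence is $(1-2t^2)^{-n_s/2}-1<1$.

Apply Cauchy–Schwarz conditionally on $X$, and then over $X$. The two means of $(\check Pu)_i$ differ by at most

$$
q^{-1/2}\sum_{j\le q}\sqrt{v_{ij}}\le\sqrt{qR/p_1}.
$$

The true values differ by $t\sqrt q$, and each bias is at most $\sqrt R$. Hence $t\sqrt q\le2\sqrt R+\sqrt{qR/p_1}$, which gives $R\ge t^2(p_1\wedge q)/9$. ∎

### C.2 Upper bounds for estimation and prediction errors

*Proof of Theorem 3.1.* In the notation of Lemma B.3,

$$
\hat\theta-\theta=(\tilde P-P)\hat\beta_2+A(\hat\omega-\omega)+Av-r .
$$

The vector $\hat\beta_2$ is independent of folds 3–6. Its norm is at most $(L+2)b$ when (4) is feasible. Apply Theorem 3.2 conditionally on $\hat\beta_2$. For any $\beta^\circ$ admissible in Lemma B.3, with probability at least $1-\alpha$, the conclusions of that lemma hold together with

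$$
\|\hat\theta-\theta\|^2\lesssim\frac{p_1+b^2\Psi}{n_s}+\|Av\|^2+\|r\|^2 . \tag{14}
$$

**Part 1.** Take $\beta^\circ=\beta$. Then $r=-\Delta\beta_2$, so $\|r\|\le\eta$ and $A'\Sigma r\in\mathcal E_1$. Lemma B.3 applies.

Since $\|\hat\delta\|_1\le\|\delta\|_1$, we have $\|v_{S^c}\|_1\le\|v_S\|_1$. Hence $\|v\|_1\le2\min(h,\sqrt{|S|}\,\|v\|)$. Assumption 2.3 and (9) give $\|v\|^2\lesssim\lambda\|v\|_1+\eta\|v\|$. Combining these with $\|v\|\le2h$,

$$
\|v\|^2\lesssim h^2\wedge\big\{(h\lambda\wedge|S|\lambda^2)+\eta^2\big\}\le\zeta(|S|)+(h\wedge\eta)^2 .
$$

Lemma B.4 gives $\zeta(|S|)\lesssim\zeta(\bar m)$. Now (5) follows from $\hat\beta-\beta=\hat\omega-\omega+v$, and (6) follows from (14).

**Part 2.** We absorb part of the shift into the reference vector. Let $f\in\mathbb R^p$ minimize

$$
\|\Sigma^{1/2}(Af+\Delta\beta_2)\|^2+2\lambda\|f\|_1+(\eta/b)^2\|f_2\|^2 .
$$

If $\eta=0$, then $f=0$. Take $\beta^\circ=\beta+f$, so that $r=-(Af+\Delta\beta_2)$. The objective is at most $L^2\eta^2$ at zero. Therefore

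$$
\|r\|\le L^2\eta,\qquad \|f\|_1\le L^2\eta^2/\lambda,\qquad \|f_2\|\le Lb .
$$

The optimality condition gives

$$
\|A'\Sigma r-(\eta/b)^2(0,f_2)\|_\infty\le\lambda,\qquad (\eta/b)^2(0,f_2)\in\mathcal E_2 .
$$

Also $\nu\|\delta^\circ\|_1\le L\tau+L^2\eta^2/\tau\le2L^2\tau$. So Lemma B.3 applies, and it yields $\|v\|_1\lesssim h+\eta^2/\lambda$ and

$$
\|Av\|^2\lesssim\lambda\|v\|_1+(\eta^2/b)\|v_2\|\lesssim h\lambda+\eta^2 .
$$

If $h\vee\eta\ge\lambda$, then $h\lambda\le\zeta(\infty)+\eta^2$. If $h\vee\eta<\lambda$, we use instead $\|Av\|\lesssim\|v\|_1\lesssim h+\eta$. In both cases $\|Av\|^2\lesssim\zeta(\infty)+\eta^2$, and (7) follows from (14). ∎
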